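\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.75em}{0.75em}\smallskip}

\newcommand{\R}{\mathcal{R}_{\alpha,\beta}}
\newcommand{\xd}{x^{\dagger}}

\begin{document}

\begin{center}
\Large\bf A short proof of the convergence rates of $\alpha\ell_1-\beta\ell_2$
sparsity regularization for nonlinear ill-posed problems
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip
\begin{quote}
{\bf Abstract.} For $\alpha\|\cdot\|_{\ell_1}-\beta\|\cdot\|_{\ell_2}$ regularization with
$\alpha>\beta\geq0$, Ding and Han proved the rate $O(\delta^{\frac12})$ when the derivative of the
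forward operator satisfies a Lipschitz condition, and the rate $O(\delta)$ under a tangential cone
condition. We derive both results from one $\ell_1$ estimate, which follows from the triangle
inequality in a few lines. The same argument shows that the hypotheses of the first result already
give the rate $O(\delta)$, even in the $\ell_1$-norm.
\end{quote}

\section{Introduction}

The non-convex penalty $\alpha\|\cdot\|_{\ell_1}-\beta\|\cdot\|_{\ell_2}$ is a widely used substitute
for the $\ell_0$-norm in sparse recovery, see \cite{HWY26,LGC18,YLHX15}. Its regularizing properties
were established by Ding and Han, in \cite{DH19} for linear problems and in \cite{DH20} for nonlinear
ones. The subject of this paper is the main result of \cite{DH20}, namely the convergence rates in
Theorems 3.5 and 3.11 there, together with their versions for the discrepancy principle, Theorems 3.7
and 3.13. Numbered results in cited papers refer to the arXiv versions.

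Let $F$ map $\ell_2$ into a Hilbert space $Y$. A sparse solution $\xd$ of
\begin{equation}\label{eq:problem}
F(x)=y^{\dagger}
\end{equation}
is to be recovered from data with $\|y^{\delta}-y^{\dagger}\|_Y\leq\delta$. For $q\geq1$ and
$\alpha>\beta\geq0$, a \emph{regularized solution} is any minimizer of
\begin{equation}\label{eq:J}
\mathcal{J}^{\delta}_{\alpha,\beta}(x)=\frac1q\|F(x)-y^{\delta}\|_Y^q+\R(x),\qquad
\R(x)=\alpha\|x\|_{\ell_1}-\beta\|x\|_{\ell_2}.
\end{equation}
It lies in $\ell_1$ because $\R(x)\geq(\alpha-\beta)\|x\|_{\ell_1}$. We write $\eta=\beta/\alpha$ and
denote the unit vectors of $\ell_2$ by $e_i$.

In \cite{DH20} the two rates have separate proofs. For $O(\delta^{\frac12})$, the penalty is split into
multiples of $\|x\|_{\ell_1}-\|x\|_{\ell_2}$ and $\|x\|_{\ell_2}$. Differences of square roots are
rewritten as quotients in order to extract $\|x-\xd\|_{\ell_2}^2$, and the resulting cross term is
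controlled by a source representation of $\xd$ itself. For $O(\delta)$, a second decomposition with
three auxiliary terms is estimated. A two-part scheme of the same kind is used in the recent paper
\cite{LD26} for the penalty $\ell_1^2-\eta\ell_2^2$.

In this paper, we replace both computations by two observations. First, $\beta\|\cdot\|_{\ell_2}$ is
$\beta$-Lipschitz in the $\ell_1$-norm, so it only lowers the coefficient of $\|x-\xd\|_{\ell_1}$ in the
usual $\ell_1$ estimate from $\alpha$ to $\alpha-\beta$. Second,
$\|h\|_{\ell_2}^2\leq c\|h\|_{\ell_1}$ whenever $\|h\|_{\ell_2}\leq c$, so the $\ell_1$ error absorbs a
quadratic Taylor remainder. A separate quadratic estimate for the penalty is therefore unnecessary. The
second observation also gives the rate $O(\delta)$ under the Lipschitz condition, which was regarded as
out of reach of the method in the discussion after \cite[Remark 3.12]{DH20}.

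The ingredients have well-known origins. Splitting the error along the support of $\xd$ is the cone
constraint argument of compressed sensing \cite{CRT06}. For its $\ell_1-\eta\ell_2$ form, used with
matrices under restricted isometry or eigenvalue conditions, see \cite{YLHX15}, \cite[Lemma 1]{LGC18}
and \cite[Section 2]{HWY26}. For $\beta=0$ and linear $F$, Lemma \ref{lem:key} below is the sparse case
of the argument of Burger, Flemming and Hofmann \cite[Lemma 5.1, Theorem 5.2]{BFH13}. Nonlinear
$\ell_1$ regularization is treated in \cite{BH13,GHS08}. The step from a variational inequality to error
bounds follows \cite[Proposition 8]{GHS08} and \cite{DH20}, and absorbing a Taylor remainder under a
smallness condition goes back to \cite{EKN89}. Our contribution is the reduction of both theorems to
one such inequality. No cited result is used in the proofs.

The paper is arranged as follows. Section \ref{sec:rates} contains the whole proof of the rates.
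Section \ref{sec:residual} concerns a factor $2$ that was dropped from the residual bound in
\cite{DH20}; it recovers the bound in its printed form and is not needed for any error estimate.

\section{Convergence rate of the regularized solutions}\label{sec:rates}

We first prove an estimate under a single condition on the nonlinearity of $F$, and then check this
condition in the two settings of \cite{DH20}.

\subsection{A common estimate}

The following source condition, shared by both settings, is assumed throughout.

\begin{assumption}\label{ass:source}
The solution $\xd\neq0$ of \eqref{eq:problem} has finite support $I$, and $F$ has a Fr\'echet derivative
$A:=F'(\xd)$ at $\xd$. For each $i\in I$ there is an $\omega_i\in Y$ with $e_i=A^*\omega_i$.
\end{assumption}

Unlike \cite{DH20}, we do not require $\xd$ to minimize the penalty among all solutions. Put
$W:=|I|\max_{i\in I}\|\omega_i\|_Y$. Since $h_i=\langle\omega_i,Ah\rangle_Y$ for $i\in I$,
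\begin{equation}\label{eq:source}
\sum_{i\in I}|h_i|\leq W\|Ah\|_Y\qquad\text{for all }h\in\ell_2.
\end{equation}

\begin{lemma}\label{lem:key}
Let $x\in\ell_1$ and $h=x-\xd$. Suppose that, for some $K>0$ and $0\leq\Gamma<1$,
\begin{equation}\label{eq:N}
2\alpha W\|Ah\|_Y\leq K\|F(x)-F(\xd)\|_Y+\Gamma(\alpha-\beta)\|h\|_{\ell_1}.
\end{equation}
Then
\[
(\alpha-\beta)(1-\Gamma)\|h\|_{\ell_1}\leq\R(x)-\R(\xd)+K\|F(x)-F(\xd)\|_Y.
\]
\end{lemma}
\begin{proof}
The difference $|x_i|-|\xd_i|$ equals $|h_i|$ for $i\notin I$ and is at least $-|h_i|$ for $i\in I$.
Also $\|x\|_{\ell_2}-\|\xd\|_{\ell_2}\leq\|h\|_{\ell_2}\leq\|h\|_{\ell_1}$. Hence
\[
\R(x)-\R(\xd)\geq(\alpha-\beta)\|h\|_{\ell_1}-2\alpha\sum_{i\in I}|h_i|.
\]
Now apply \eqref{eq:source} and \eqref{eq:N}.
\end{proof}

From here on, $x$ denotes a regularized solution, and
\[
h:=x-\xd,\qquad r:=\|F(x)-y^{\delta}\|_Y,\qquad d:=\|F(x)-F(\xd)\|_Y\leq r+\delta.
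\]

\begin{theorem}\label{thm:common}
Suppose the regularized solution $x$ satisfies \eqref{eq:N} with $K>0$ and $0\leq\Gamma<1$.

1. If $q=1$ and $K<1$, then
\[
\|h\|_{\ell_1}\leq\frac{(1+K)\delta}{(\alpha-\beta)(1-\Gamma)},\qquad r\leq\frac{(1+K)\delta}{1-K}.
\]

2. If $q>1$, then
\[
\|h\|_{\ell_1}\leq\frac{B}{(\alpha-\beta)(1-\Gamma)},\qquad r^q\leq2qB,
\]
where
\[
B:=\frac{\delta^q}{q}+K\delta+\frac{(q-1)2^{\frac1{q-1}}K^{\frac q{q-1}}}{q}.
\]

3. {\rm(Discrepancy principle)} If $q\geq1$ and $\delta\leq r\leq\tau\delta$, then
\[
\|h\|_{\ell_1}\leq\frac{K(\tau+1)\delta}{(\alpha-\beta)(1-\Gamma)}.
\]
\end{theorem}
\begin{proof}
Comparing $x$ with $\xd$ in \eqref{eq:J} gives
\begin{equation}\label{eq:min}
\R(x)-\R(\xd)\leq\frac{\delta^q-r^q}{q}.
\end{equation}
So, by Lemma \ref{lem:key},
\[
(\alpha-\beta)(1-\Gamma)\|h\|_{\ell_1}+\frac{r^q}{q}\leq\frac{\delta^q}{q}+K(r+\delta).
\]
Parts 1 and 3 can be read off. For part 2, put $q^*=q/(q-1)$ and insert Young's inequality
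$Kr\leq r^q/(2q)+(2K)^{q^*}/(2q^*)$, whose last term equals the last term of $B$.
\end{proof}

\subsection{Convergence rate $O(\delta^{\frac12})$}

Let $M_1$ be an upper bound for $\|x\|_{\ell_2}$ and $\|\xd\|_{\ell_2}$. In \cite{DH20} it arises as a
bound for the $\ell_2$-norm on a sublevel set $\{\R\leq M\}$, with $M=\R(\xd)+\delta^q/q$ supplied by
\eqref{eq:min}. The bound on $\xd$ will be used only in Section \ref{sec:residual}. The constants of
\cite[(3.5)--(3.7)]{DH20} are
\[
c_1=M_1+\|\xd\|_{\ell_2},\qquad
c_2=\Big(1+\frac{c_1}{\|\xd\|_{\ell_2}}\Big)W+c_3,\qquad
c_3=\frac{2\big\|\sum_{i\in I}\xd_i\omega_i\big\|_Y}{\|\xd\|_{\ell_2}}.
\]

\begin{assumption}\label{ass:lip}
The operator $F$ is continuously Fr\'echet differentiable, and there is a $\gamma>0$ such that
$\|F'(z)-A\|_{L(\ell_2,Y)}\leq\gamma\|z-\xd\|_{\ell_2}$ whenever $\|z-\xd\|_{\ell_2}\leq c_1$.
\end{assumption}

\begin{theorem}\label{thm:lip}
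Let Assumption \ref{ass:lip} hold, put $K=c_2\alpha-c_3\beta$, and suppose that
$\Gamma:=\frac{\gamma c_1K}{2(\alpha-\beta)}<1$. Then all conclusions of Theorem \ref{thm:common}
hold. Moreover, in its three cases $\|h\|_{\ell_2}^2$ is bounded, respectively, by
\begin{equation}\label{eq:quadratic}
\frac{c_1(1+K)\delta}{(\alpha-\beta)(1-\Gamma)},\qquad
\frac{c_1B}{(\alpha-\beta)(1-\Gamma)},\qquad
\frac{c_1(c_2-c_3\eta)(\tau+1)\delta}{(1-\eta)(1-\Gamma)}.
\end{equation}
\end{theorem}
\begin{proof}
From $F(x)-F(\xd)-Ah=\int_0^1(F'(\xd+th)-A)h\,dt$ we get
\begin{equation}\label{eq:taylor}
\|Ah\|_Y\leq d+\frac{\gamma}{2}\|h\|_{\ell_2}^2.
\end{equation}
Since $\|h\|_{\ell_2}\leq c_1$, we have $\|h\|_{\ell_2}^2\leq c_1\|h\|_{\ell_1}$. Furthermore,
\begin{equation}\label{eq:K}
K=\Big(2+\frac{M_1}{\|\xd\|_{\ell_2}}\Big)\alpha W+(\alpha-\beta)c_3\geq2\alpha W.
\end{equation}
Thus \eqref{eq:taylor}, multiplied by $K$, gives \eqref{eq:N}, and Theorem \ref{thm:common} applies.
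Using $\|h\|_{\ell_2}^2\leq c_1\|h\|_{\ell_1}$ again gives \eqref{eq:quadratic}.
\end{proof}

The bounds \eqref{eq:quadratic} are exactly the error bounds of \cite[Theorems 3.5 and 3.7]{DH20}.

\subsection{Convergence rate $O(\delta)$}

\begin{assumption}\label{ass:cone}
For some $\gamma>0$, the regularized solution satisfies the tangential cone condition
\[
\|F(x)-F(\xd)-A(x-\xd)\|_Y\leq\gamma\|F(x)-F(\xd)\|_Y.
\]
\end{assumption}

\begin{theorem}\label{thm:cone}
Let Assumption \ref{ass:cone} hold, and take any $c_4\geq2(1+\gamma)W$ and $c_5\leq0$. Then
\eqref{eq:N} and all conclusions of Theorem \ref{thm:common} hold with $K=c_4\alpha-c_5\beta$ and
$\Gamma=0$.
\end{theorem}
\begin{proof}
We have $2\alpha W\|Ah\|_Y\leq2\alpha W(1+\gamma)d\leq Kd$.
\end{proof}

The values $c_4=2(1+\gamma)W$ and $c_5=-(1+\gamma)WM_1/\|\xd\|_{\ell_2}$ found in \cite{DH20} are
admissible, so we obtain the error bounds of Theorems 3.11 and 3.13 there. Both theorems rest on
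\cite[Lemma 3.10]{DH20}. Accordingly, we read ``Assumption 3.1'' in the former as Assumption 3.8, and
$c_1,c_2$ in the latter as $c_4,c_5$. The choice $c_5=0$ gives bounds that do not involve $M_1$, and the
restriction $\gamma<\frac12$ of \cite{DH20} is not needed.

\begin{remark}
In \cite{DH20} the cone condition is stated on a ball around $\xd$ and then applied at $x$, so the ball
is tacitly assumed to contain $x$. This cannot be omitted. For $F(z)=z_1^2$ and $\xd=e_1$, Assumption
\ref{ass:source} holds, and the cone condition holds with $\gamma=\frac13$ on the ball of radius
$\frac12$. Yet $-x$ is a minimizer whenever $x$ is, and one of the two has distance at least $1$ from
$\xd$.
\end{remark}

\begin{remark}{\rm(A-priori estimation)}
Fix $\eta\in[0,1)$, and let $q>1$ and $\alpha\sim\delta^{q-1}$ as $\delta\to0$. By \eqref{eq:min},
$(\alpha-\beta)\|x\|_{\ell_2}\leq\R(\xd)+\delta^q/q$, so $M_1$ can be chosen independently of $\delta$.
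Then $K/\alpha$ and $\Gamma$ are constant, and $B/\alpha=O(\delta)$. Under the hypotheses of either
Theorem \ref{thm:lip} or Theorem \ref{thm:cone}, it follows that
\[
\|x-\xd\|_{\ell_2}\leq\|x-\xd\|_{\ell_1}=O(\delta).
\]
For $q=1$ and $\alpha\sim\delta^{1-\epsilon}$, $0<\epsilon<1$, the same reasoning gives
$O(\delta^{\epsilon})$. In the Lipschitz setting these improve the rates $O(\delta^{\frac12})$ and
$O(\delta^{\frac{\epsilon}2})$ of \cite[Remark 3.6]{DH20}.
\end{remark}

\section{The constant in the residual bound}\label{sec:residual}

For $q>1$, the residual bound is printed in \cite{DH20} as $r^q\leq qB$. The argument given there, the
combination of its inequalities (3.16) and (3.17), leaves $r^q/(2q)$ on the left and thus yields
$r^q\leq2qB$, as in Theorem \ref{thm:common}. Section \ref{sec:rates} therefore already gives every
bound that the original proofs of the four theorems establish. For completeness we also prove the
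printed form.

\begin{proposition}\label{prop:residual}
Let $q>1$. Then $r^q\leq qB$ holds in Theorem \ref{thm:lip}, and it holds in Theorem \ref{thm:cone}
when $c_4\geq\frac52(1+\gamma)W$.
\end{proposition}
\begin{proof}
We claim that
\begin{equation}\label{eq:claim}
\R(\xd)-\R(x)\leq\tfrac25Kd.
\end{equation}
Let $p_i$ and $n_i$ be the positive and negative parts of $|x_i|-|\xd_i|$, with sums $P$ and $N$. Then
$\|\xd\|_{\ell_1}-\|x\|_{\ell_1}=N-P$, and $|x_i|\leq|\xd_i|+p_i$ gives
$\|x\|_{\ell_2}\leq\|\xd\|_{\ell_2}+P$. Hence
\begin{equation}\label{eq:NP}
\R(\xd)-\R(x)\leq\alpha N-(\alpha-\beta)P.
\end{equation}
Note that $n_i\leq|h_i|$ for all $i$, and $n_i=0$ for $i\notin I$. In the setting of Theorem
\ref{thm:cone}, \eqref{eq:source} gives $N\leq(1+\gamma)Wd$, and \eqref{eq:claim} follows.

In the setting of Theorem \ref{thm:lip}, \eqref{eq:K} and $M_1\geq\|\xd\|_{\ell_2}$ give
$K\geq3\alpha W$, so $\Gamma<1$ implies $\gamma W/2\leq(1-\eta)/(3c_1)$. For $i\notin I$ we have
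$h_i^2\leq c_1p_i$. With $f(t)=t-t^2/(3c_1)$, we thus obtain from \eqref{eq:source} and
\eqref{eq:taylor} that
\[
\sum_{i\in I}f(|h_i|)\leq Wd+\tfrac13(1-\eta)P.
\]
The function $f$ increases on $[0,c_1]$, while $n_i\leq|h_i|\leq c_1$ and
$n_i\leq\|\xd\|_{\ell_2}\leq c_1/2$. So $f(|h_i|)\geq f(n_i)\geq\frac56n_i$. Therefore
$\alpha N\leq\frac65\alpha Wd+\frac25(\alpha-\beta)P$, and \eqref{eq:NP} gives \eqref{eq:claim}.

To finish, we may assume $r>\delta$. Put $\Delta=(r^q-\delta^q)/q$. By \eqref{eq:min},
\eqref{eq:claim}, Young's inequality and $(r-\delta)^q\leq r^q-\delta^q$,
\[
5\Delta\leq2K(r+\delta)=4K\delta+2K(r-\delta)\leq4K\delta+\Delta+\frac{(2K)^{q^*}}{q^*}.
\]
Hence $\Delta\leq K\delta+(2K)^{q^*}/(4q^*)$, which implies $r^q/q\leq B$.
\end{proof}

This completes the proof of \cite[Theorem 3.5]{DH20} as printed. The constants in
\cite[Theorem 3.11]{DH20} come from \cite[Lemma 3.10]{DH20}, whose statement asserts only that suitable
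$c_4>c_5$ exist. The choice $c_4=\frac52(1+\gamma)W$, $c_5=0$ therefore gives all inequalities of that
theorem as printed too. For the particular values computed in the proof of that lemma, we claim the
residual bound for $q>1$ only with the factor $2q$.

\section{Conclusion}

Both convergence rate theorems of Ding and Han follow from the $\ell_1$ estimate of Lemma
\ref{lem:key}. The two conditions on the nonlinearity of $F$ serve only to verify \eqref{eq:N}, and
each leads to the rate $O(\delta)$. The exponent $\frac12$ in the Lipschitz setting came from estimating
$\|x-\xd\|_{\ell_2}^2$ where the penalty controls $\|x-\xd\|_{\ell_1}$.

\end{document}
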